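\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\rm\bf Remark}[section]

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\UU}{{\mathcal U}(X,Y)}
\allowdisplaybreaks

\begin{document}

\title{Uncorrelatedness sets of positive three-point distributions via cross-ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelatedness set of random variables $X$ and $Y$ consists of the pairs $(j,k)\in\N^2$ with ${\rm Cov}(X^j,Y^k)=0.$ Turan, Ostrovska and \"Ozban proved that, for variables uniform on a positive three-term geometric progression, four points of this set on a line $k=mj,$ $m\neq1,$ force independence. We consider an arbitrary common support $0<a<b<c.$ The four-point theorem is shown to hold when $b^4\leqslant ac^3$ and to fail in general. Six points suffice for every support, and the number six is best possible. We then drop collinearity. Every uncorrelatedness set either belongs to an explicit list or has size bounded by an absolute constant. If $b/a$ and $c/a$ are multiplicatively independent, as for $\{1,2,3\},$ any four points force independence, apart from three explicit types of configurations and finitely many exceptions, which are not determined here. If these ratios are algebraically independent, there are no exceptions, and all uncorrelatedness sets are found.
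\end{abstract}

{\bf Keywords}: Uncorrelatedness set, three-point distribution, cross-ratio, Schwarzian derivative, determinant

{\bf 2020 MSC:} 60E05, 62H20, 15A15, 11D61

\section{Introduction and preliminaries}

Independent random variables with finite moments have uncorrelated powers, while uncorrelated variables may well be dependent; many examples are collected in \cite{counter}. The following notion records how much uncorrelatedness a given pair has.

\begin{definition}\cite{proc}
For $X$ and $Y$ with finite moments of all orders, the {\it uncorrelatedness set} is
$$\UU=\{(j,k)\in\N^2: {\bf E}[X^jY^k]={\bf E}[X^j]\,{\bf E}[Y^k]\}.$$
\end{definition}

Once the marginal distributions are fixed, one asks which subsets of $\N^2$ are {\it admissible}, that is, occur as uncorrelatedness sets. Ostrovska \cite{proc,jmaa} studied this question for absolutely continuous distributions. Turan, Ostrovska and \"Ozban \cite{TOO} took up uniform distributions on three points $0<a<b<c.$ Their main result \cite[Theorem 3.5]{TOO} concerns the case $b^2=ac$: if $\UU$ contains four points of a line $k=mj,$ $m\neq 1,$ then $X$ and $Y$ are independent. For other supports, and for $\{1,2,3\}$ in particular, they posed the problem of deciding when the $4\times4$ determinant attached to four points vanishes. We are not aware of later progress on it.

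The present paper removes the restrictions on the support and on the position of the points. For collinear points, the theorem of \cite{TOO} is extended to $b^4\leqslant ac^3$ (Theorem \ref{four}), and the least number of points that works for all supports is shown to be six (Theorems \ref{six} and \ref{sharp}). For arbitrary points, Theorem \ref{bound} bounds the size of all admissible sets outside an explicit list by an absolute constant. For geometric progressions whose ratio is not an algebraic unit, the exact bound is four (Theorem \ref{val}). Finally, Theorem \ref{main} solves the determinant problem up to finitely many exceptions when $b/a$ and $c/a$ are multiplicatively independent, and completely when they are algebraically independent.

Throughout, $X$ and $Y$ have fixed distributions with the same support $\{x_1,x_2,x_3\}=\{a,b,c\},$ $0<a<b<c.$ These distributions need not be uniform or equal. Put
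$$u=b/a,\qquad v=c/a,\qquad p=\log(b/a),\qquad r=\log(c/b),$$
$$f(t)=\frac{v^t-1}{u^t-1}=1+\frac{e^{rt}-1}{1-e^{-pt}},\qquad w(t)=re^{pt}+pe^{-rt}-p-r.$$
The strictly convex function $w$ has a double zero at $0,$ and $f'=e^{(r-p)t}w/(1-e^{-pt})^2.$ Hence $f$ is analytic on $\R$ and $f'>0.$ The matrix
$$d_{il}={\bf P}(X=x_i,Y=x_l)-{\bf P}(X=x_i){\bf P}(Y=x_l)$$
has zero row and column sums. Therefore, for real $j$ and $k,$
\begin{align}\label{cov}
{\rm Cov}(X^j,Y^k)&=\sum_{i,l}d_{il}x_i^jx_l^k\notag\\
&=a^{j+k}(u^j-1)(u^k-1)\big[d_{22}+d_{32}f(j)+d_{23}f(k)+d_{33}f(j)f(k)\big].
\end{align}
After multiplication by a small constant, any four real numbers can serve as the coefficients in brackets. This is the reduction of \cite{TOO}, where $A_j=(c^j-a^j)/(c^j-b^j)=f(j)/(f(j)-1)$ is used in place of $f(j).$

A {\it cross} is the union of a horizontal and a vertical line of $\N^2.$ A set is {\it scattered} if no two of its points lie on a horizontal or vertical line.

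\begin{remark}\label{rank}
Consider the rank of $(d_{il})_{i,l=2,3}.$ Rank $0$ means independence. In rank $1$ the bracket in \eqref{cov} factors, so $\UU$ is empty, a horizontal or vertical line, or a cross. In rank $2,$
\begin{equation}\label{mob}
\UU=\{(j,k)\in\N^2: f(k)=M(f(j))\}
\end{equation}
for a real M\"obius transformation $M,$ and every such $M$ occurs. A set \eqref{mob} is scattered and is determined by any three of its points. Four scattered points $(j_i,k_i)$ lie in a set \eqref{mob} if and only if the quadruples $(f(j_i))$ and $(f(k_i))$ have the same cross-ratio
$$\chi(z_1,z_2,z_3,z_4)=\frac{(z_2-z_1)(z_4-z_3)}{(z_3-z_1)(z_4-z_2)}.$$
\end{remark}

\begin{definition}
The {\it special} lines are the horizontal and vertical lines, the diagonal $k=j$ and, only when $b^2=ac,$ all other lines of slope $\pm1.$ The {\it standard} sets are $\N^2,$ the crosses, and the sets $\ell\cap\N^2$ with $\ell$ special.
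\end{definition}

\begin{remark}\label{std}
All standard sets are admissible; most of them appear in \cite[Section 2]{TOO}. For the diagonal take $M$ to be the identity, and for $b^2=ac$ note that $f(t)=1+u^t.$ A non-standard admissible set has the form \eqref{mob}. Since three points determine $M,$ it has at most two points on each special line.
\end{remark}

Section \ref{sec:sets} treats collinear points and then the size of admissible sets. Section \ref{sec:det} is devoted to the determinant of four arbitrary points. Section \ref{sec:op} lists what remains open.

\section{Properties of uncorrelatedness sets}\label{sec:sets}

We use two rules of Descartes and Laguerre \cite[Part V, Chapter 1]{PS}, in which real zeros are counted with multiplicity. A non-zero real exponential sum with $n$ terms has at most $n-1$ zeros. If $s\not\equiv0$ is a step function with compact support, then $\int s(\lambda)e^{\lambda t}d\lambda$ has no more zeros than $s$ has changes of sign.

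The unknown $M$ in \eqref{mob} can be eliminated by the Schwarzian derivative $Sg=g'''/g'-\frac32(g''/g')^2,$ since $SM=0$ and $S(h\circ g)=(Sh\circ g)g'^2+Sg.$ Set $\kappa=-2Sf.$

\begin{lemma}\label{kappa}
If $p=r,$ then $\kappa\equiv p^2.$ Otherwise $\kappa$ is strictly monotone on $\R,$ with $\kappa(-\infty)=p^2$ and $\kappa(+\infty)=r^2.$
\end{lemma}

\begin{proof}
The case $p=r$ is immediate from $f=1+e^{pt}.$ Let $\delta=r-p\neq0.$ For $W=y_1'y_2-y_1y_2'$ one has
$$S(y_1/y_2)=\frac{2(y_1''y_2'-y_1'y_2'')+W''}{W}-\frac32\Big(\frac{W'}{W}\Big)^2.$$
Take $y_1=e^{rt}-1$ and $y_2=1-e^{-pt},$ so that $W=e^{\delta t}w.$ Using $w''+\delta w'-prw=pr(p+r),$ we get
\begin{equation}\label{kap}
\kappa=\delta^2-2pr+4\delta\frac{w'}{w}+3\Big(\frac{w'}{w}\Big)^2-\frac{6pr(p+r)}{w}.
\end{equation}
The limits follow, as $w'/w$ tends to $p$ at $+\infty$ and to $-r$ at $-\infty.$ With $\xi=re^{pt}$ and $\eta=pe^{-rt},$ differentiation gives
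$$w^3\kappa'=2(p+r)\big\{(2\delta w+3w')\big((p+r)\xi\eta-p^2\xi-r^2\eta\big)+3pr\,ww'\big\}.$$
This is a linear combination of $\xi,\eta,\xi^2,\xi\eta,\eta^2,\xi^2\eta,\xi\eta^2.$ Thus $e^{\delta t}w^3\kappa'$ is an exponential sum with the seven exponents
\begin{equation}\label{seven}
0,\quad\pm p,\quad\pm r,\quad\pm(p+r).
\end{equation}
It is non-zero because $\kappa$ is not constant. Since $\kappa$ is analytic, the sum vanishes to order at least six at $0.$ The order is therefore exactly six and there are no other zeros. Hence $\kappa'$ never vanishes.
\end{proof}

\begin{lemma}\label{tk}
If $p\leqslant3r,$ then $t^2\kappa(t)$ is strictly increasing for $t>0.$
\end{lemma}

\begin{proof}
For $p\leqslant r$ this follows from Lemma \ref{kappa}. Let $r<p\leqslant3r.$ As $\kappa>r^2,$ it suffices to prove that $-t\kappa'(t)<2r^2$ for $t>0.$ Put
$$q^2=\frac{p^2+pr+r^2}{3},\qquad \varepsilon=\frac{(p-r)(2p+r)(p+2r)}{27}>0,$$
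with $q>0,$ and note that $p^2r^2(p+r)^2=4q^6-27\varepsilon^2.$ For a series $R=\sum\rho_\nu z^\nu$ write $E_n[R](t)=\sum n!\,\rho_\nu t^\nu/(n+\nu)!.$ An exponential sum with distinct exponents $\lambda_0,\dots,\lambda_n$ and a zero of order $n$ at $0$ is a multiple of the divided difference of $\lambda\mapsto e^{\lambda t},$ that is, of $t^nE_n[\prod(1-\lambda_iz)^{-1}](t).$ Applied to $e^{\delta t/3}w,$ this gives
$$e^{\delta t/3}w=\tfrac12pr(p+r)\,t^2E_2[R_2](t),\qquad R_2=\frac1{1-q^2z^2-\varepsilon z^3}.$$
Substituting $E_2[R_2]=1+q^2t^2/12+\varepsilon t^3/60+\cdots$ in \eqref{kap}, we find $\kappa=q^2-\frac65\varepsilon t+O(t^2).$ The same principle with the exponents \eqref{seven} now yields
$$-\kappa'(t)=\frac{6\varepsilon}5\,\frac{E_6[R_1](t)}{E_2[R_2](t)^3},\qquad R_1=\frac1{(1-3q^2z^2)^2-(4q^6-27\varepsilon^2)z^6}.$$
Replacing $\varepsilon$ by $0$ does not decrease the coefficients of $R_1$ and does not increase those of $R_2.$ It turns $E_2[R_2]^3$ into $(\sinh(qt/2)/(qt/2))^6.$ Hence, for $t>0,$
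$$-\kappa'(t)\leqslant\frac{6\varepsilon}5\,\frac{\sum g_n(qt)^{2n}/(2n+6)!}{\sum h_n(qt)^{2n}/(2n+6)!},$$
where
\begin{align*}
\sum g_nx^n&=\frac1{(1-x)^2(1-4x)}=1+6x+27x^2+\cdots,\\
\sum h_nx^n&=\frac1{(1-x)(1-4x)(1-9x)}=1+14x+147x^2+1408x^3+\cdots.
\end{align*}
We claim that $g_n+\frac17(2n+5)(2n+6)g_{n-1}\leqslant h_n$ for $n\geqslant1.$ For $n=1,2$ this is read off from the values above. Since $g_n\leqslant\frac{16}94^n,$ the left side is at most $\frac{16}94^{n-1}\big(4+\frac17(2n+5)(2n+6)\big).$ This bound is below $1408$ for $n=3$ and then grows by factors less than $9,$ whereas $h_{n+1}\geqslant9h_n.$ The claim follows, so the ratio of the two sums is at most $(1+q^2t^2/7)^{-1}.$ Consequently,
$$-t\kappa'(t)\leqslant\frac{3\sqrt7\,\varepsilon}{5q}.$$
For fixed $r$ the right side increases with $p,$ because $(2p+r)/q$ does. At $p=3r$ it equals $\frac{14}9\sqrt{21/13}\,r^2<2r^2.$
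\end{proof}

Each of the parts (i) and (ii) of the next theorem contains \cite[Theorem 3.5]{TOO}, and (i) covers the support $\{1,2,3\}.$ The link between cross-ratios and the sign of the Schwarzian used in the proof is well known in one-dimensional dynamics; see \cite[Chapter IV]{MS}.

\begin{theorem}\label{four}
Suppose that $\UU$ contains four points of a line $k=mj+n,$ $m\neq0.$ Then $X$ and $Y$ are independent in each of the following cases:
\begin{enumerate}
\item[(i)] $n=0,$ $m\neq1$ and $b^4\leqslant ac^3;$
\item[(ii)] $|m|\neq1$ and $\max\{|m|,1/|m|\}\geqslant\max\{p/r,r/p\};$
\item[(iii)] $m=1,$ $n\neq0$ and $b^2\neq ac.$
\end{enumerate}
\end{theorem}

\begin{proof}
In each case $m^2\kappa(mt+n)\neq\kappa(t)$ for all $t>0.$ In (i), where $b^4\leqslant ac^3$ means $p\leqslant 3r,$ this follows from Lemma \ref{tk}; in (ii) and (iii) it follows from Lemma \ref{kappa}. Thus the monotone function $h$ defined by $h(f(t))=f(mt+n),$ $t>0,$ has a nowhere vanishing Schwarzian.

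If $X$ and $Y$ are dependent, then by Remark \ref{rank} some $M$ agrees with $h$ at four points $z_1<\dots<z_4.$ Being monotone on these points, $M$ has no pole in $[z_1,z_4].$ So $H=M^{-1}\circ h$ is a diffeomorphism of this interval with four fixed points. By Rolle's theorem, $\psi=(H')^{-1/2}$ takes the value $1$ three times. But $\psi''=-\frac12\psi\,Sh$ has no zeros, a contradiction.
\end{proof}

With two more points, no condition on the support is needed.

\begin{theorem}\label{six}
For any $0<a<b<c,$ if $\UU$ contains six points of a line that is not special, then $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
Suppose that they are dependent, so that \eqref{mob} holds. Let the line be $k=mj+n.$ Interchanging $X$ and $Y$ if necessary, assume $|m|\geqslant1.$ Put
$$\phi(t)={\rm Cov}(X^t,Y^{mt+n})=\sum_{i,l}\gamma_{il}\,e^{(\log x_i+m\log x_l)t},\qquad\gamma_{il}=d_{il}x_l^n.$$
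If $\phi\equiv0,$ then $f(mt+n)=M(f(t)),$ whence $m^2\kappa(mt+n)=\kappa(t)$ on $\R.$ Apply Lemma \ref{kappa}. For $m>0$ we get $m=1,$ and then $n=0$ or $p=r.$ For $m<0$ we get $m^2p^2=r^2$ and $m^2r^2=p^2,$ so $m=-1$ and $p=r.$ All these lines are special, so $\phi\not\equiv0.$

By \eqref{cov}, $\phi$ has eight zeros: the six given ones, and $0$ and $-n/m$ (a double zero if $n=0$). Hence the nine exponents are distinct, which excludes $|m|=1.$ Order them as $\lambda_1<\dots<\lambda_9.$ This assigns a {\it position} from $1$ to $9$ to each cell $(i,l).$ Let $s_\nu$ be the sum of the first $\nu$ coefficients. As $s_9=\phi(0)=0,$
$$\phi(t)=-t\sum_{\nu=1}^8s_\nu\int_{\lambda_\nu}^{\lambda_{\nu+1}}e^{\lambda t}\,d\lambda.$$
The last sum has seven zeros, so $s_1,\dots,s_8$ are non-zero and alternate in sign. Changing the sign of $\phi$ if necessary, we may assume that the partial sums, and therefore the coefficients, are positive at odd positions and negative at even ones. Recall that $\sum_i\gamma_{il}=0$ for each $l,$ and that $\gamma_{21},\gamma_{22},\gamma_{23}$ cannot all have the same sign.

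If $m<0,$ reverse the numbering of $l.$ Up to a common constant, the exponent of $(i,l)$ is then the sum of the $i$th entry of $(-p,0,r)$ and the $l$th entry of $(-p',0,r').$ Here $(p',r')=(mp,mr)$ for $m>1,$ and $(p',r')=(|m|r,|m|p)$ for $m<-1.$

We claim that $(3,1)$ precedes $(2,2)$ and $(1,3)$ follows it, that is, $r<p'$ and $p<r'.$ This is clear for $m<-1.$ For $m>1,$ the cells $(2,1)$ and $(2,3)$ have positions $2$ and $8,$ so $\gamma_{22}>0.$ The position of $(2,2)$ is always between $4$ and $6,$ so it is $5.$ Thus exactly one of $(3,1)$ and $(1,3)$ precedes $(2,2).$ If it were $(1,3),$ we would have $r<r'<p<p'<r.$ The claim follows.

The first four cells are therefore $(1,1),(2,1),(3,1),(1,2)$ in some order, and the fifth is $(2,2).$ Hence $\gamma_{12}=s_4<0$ and $\gamma_{32}=-s_5<0.$ The cell $(1,2)$ is not fourth, since $s_3\neq0.$ So it is second, and $(2,1)$ is third. The cell $(3,2)$ is not sixth, since $s_6\neq0.$ So it is eighth, and $(2,3)$ is seventh. But then $\gamma_{21},\gamma_{22},\gamma_{23}$ are all positive, a contradiction.
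\end{proof}

The number six cannot be lowered for any of the lines considered in \cite[Theorem 3.5]{TOO}.

\begin{theorem}\label{sharp}
For every positive rational $m\neq1$ there exist $0<a<b<c$ and dependent $X,Y,$ uniformly distributed on $\{a,b,c\},$ such that $\UU$ contains five points of the line $k=mj.$
\end{theorem}

\begin{proof}
By symmetry, let $m>1.$ The function $g(x)=x/(1-e^{-x})-1$ is strictly convex, with $g(0)=0,$ $g'(0)=1/2$ and $g(x)\sim x$ at $+\infty.$ So $R(x)=g(mx)/g(x)$ exceeds $m$ for $x>0$ and tends to $m$ at $0$ and at $+\infty.$ Considering $R$ along the powers of $2,$ we find $0<p_1<p_2$ with
$$R(2p_1)>R(p_1),\qquad R(2p_2)<R(p_2).$$
The function $T(\tau)=(e^{m\tau}-1)/(e^\tau-1)$ tends to $m$ at $0$ and to $\infty$ at $+\infty.$ Choose $0<\tau_1<\tau_2$ with $T(\tau_1)<R(p)<T(\tau_2)$ for all $p\in[p_1,p_2].$

For an integer $N\geqslant3$ and $(p,\tau)\in\Pi=[p_1,p_2]\times[\tau_1,\tau_2],$ put $r=\tau/N$ and
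$$G(t)=\frac pr\,\frac{e^{rt}-1}{1-e^{-pt}}-1,\qquad\Psi_\lambda(t)=\frac{G(\lambda t)-G(\lambda/N)}{1-G(\lambda t)/G(\lambda N^2)},\quad\lambda\in\{1,m\}.$$
Then $\Psi_\lambda(t)$ is a M\"obius function of $f(\lambda t),$ equal to $0$ at $t=1/N$ and to $\infty$ at $t=N^2.$ As $N\to\infty,$ uniformly on $\Pi,$ we have $G(\lambda t)\to g(\lambda pt)$ for $t=1,2,$ and
$$G(\lambda/N)\to0,\qquad\frac{G(\lambda N)}N\to\frac{p(e^{\lambda\tau}-1)}\tau,\qquad\frac{G(\lambda N^2)}N\to\infty.$$
Hence $H=\Psi_m/\Psi_1$ satisfies $H(1)\to R(p),$ $H(2)\to R(2p)$ and $H(N)\to T(\tau).$ For large $N,$ the function $H(2)-H(1)$ has opposite signs on the sides $p=p_1$ and $p=p_2$ of $\Pi,$ and $H(N)-H(1)$ has opposite signs on the other two sides. By the Poincar\'e--Miranda theorem \cite{Ku}, two continuous functions with this property have a common zero in $\Pi.$

At such a zero, $\Psi_m=H(1)\Psi_1$ at the five points $t=1/N,1,2,N,N^2,$ and $H(1)>0.$ Thus $f(mt)=M(f(t))$ at these points for some $M.$ Let $n$ be the denominator of $m.$ Dividing $p$ and $r$ by $nN$ moves the five points to $j=n,nN,2nN,nN^2,nN^3,$ where both $j$ and $mj$ are integers. Remark \ref{rank} completes the proof.
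\end{proof}

We now drop the assumption of collinearity. Evertse, Schlickewei and Schmidt \cite{ESS} proved the following. If $\Gamma\subset(\C^*)^n$ is a group of rank $\rho$ and $\alpha_i\in\C^*,$ then $\alpha_1y_1+\dots+\alpha_ny_n=1$ has at most $\exp((6n)^{3n}(\rho+1))$ solutions $y\in\Gamma$ in which no non-empty subsum on the left vanishes.

\begin{theorem}\label{bound}
There is an absolute constant $C_0$ such that, for all $0<a<b<c,$ every non-standard admissible set has at most $C_0$ points. In particular, the infinite admissible sets are exactly the infinite standard sets, and arbitrarily large finite admissible sets exist if and only if $b^2=ac.$
\end{theorem}

\begin{proof}
Let $\UU$ be non-standard. For each of its points $(j,k)$ choose a minimal non-empty set $I$ of cells with $d_{il}\neq0$ such that $\sum_Id_{il}x_i^jx_l^k=0.$ Then $2\leqslant|I|\leqslant9.$ Fix $I$ and two distinct cells $(i,l),(i',l')\in I.$ Division by $-d_{i'l'}x_{i'}^jx_{l'}^k$ produces an equation of the above type with $n\leqslant8,$ $\rho\leqslant2$ and no vanishing subsums. So $(x_i/x_{i'})^j(x_l/x_{l'})^k$ takes at most $B=\exp(3\cdot48^{24})$ values, and each value confines $(j,k)$ to a line. Thus $\UU$ is covered by $2^9B$ lines. By Theorem \ref{six} and Remark \ref{std}, each line carries at most five of its points. Take $C_0=5\cdot2^9B.$
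\end{proof}

An arithmetic condition on the support reduces this constant drastically.

\begin{theorem}\label{val}
Suppose that a non-archimedean absolute value on ${\mathbb Q}(u,v)$ takes three different values at $1,u,v.$ Then every non-standard admissible set has at most seven points. If $b^2=ac$ and $b/a$ is not an algebraic unit, then the largest non-standard admissible sets have exactly four points.
\end{theorem}

\begin{proof}
Order $1,u,v$ as $y_1,y_2,y_3$ with $\|y_1\|>\|y_2\|>\|y_3\|.$ Then $z_j=(y_2^j-y_3^j)/(y_1^j-y_3^j)$ is a fixed M\"obius function of $f(j),$ and $\|z_j\|=\theta^j$ with $\theta=\|y_2/y_1\|<1.$ So $\|z_j-z_k\|=\theta^{\min\{j,k\}}$ for $j\neq k.$ It follows that, for distinct $k_i,$ the inequality $\|\chi(z_{k_1},\dots,z_{k_4})\|<1$ holds exactly when $k_1,k_2$ are the two smallest or the two largest of the $k_i.$ In that case the absolute value is $\theta^d,$ where $d$ is the distance between the two middle numbers.

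Let a non-standard set contain points $(j_i,k_i),$ $j_1<\dots<j_n,$ with $n\geqslant5.$ Since $M$ preserves or reverses cyclic order, $(k_i)$ is a cyclic shift of a monotone sequence. If the shift were non-trivial, we could select three terms on one side of the break and one on the other. Their cross-ratio would have absolute value at least $1,$ unlike that of the corresponding $z_{j_i}.$ So $(k_i)$ is monotone. Consecutive quadruples now give $|k_{i+1}-k_i|=j_{i+1}-j_i$ for $2\leqslant i\leqslant n-2.$ Hence the $n-2$ inner points lie on a line of slope $\pm1.$ This line is not special by Remark \ref{std}, so $b^2\neq ac,$ and $n\leqslant7$ by Theorem \ref{six}.

If $v=u^2$ and $u$ is not an algebraic unit, some non-archimedean absolute value has $\|u\|\neq1,$ so $n\geqslant5$ is impossible. On the other hand, by Remark \ref{rank} the non-collinear points $(1,2),(2,1),(3,4),(4,3)$ lie in a set \eqref{mob}.
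\end{proof}

\begin{remark}
The last assertion covers all rational and all transcendental ratios. It fails for some units. Comparing the two sides near $0$ and $\infty$ shows that $\cosh5\lambda/\cosh\lambda=\cosh9\lambda/\cosh7\lambda$ for some $\lambda>0.$ Let $C>1$ be the common value, $u=e^{2\lambda}$ and $v=u^2.$ The equation $u^{j+k-18}+1=C(u^{j-9}+u^{k-9})$ defines a set \eqref{mob}. It contains the eight points with $(j+k-18,j-k)=(\pm5,\pm1),(\pm9,\pm7).$
\end{remark}

\section{Two determinants and their applications}\label{sec:det}

For four distinct points $(j_i,k_i)\in\N^2$ let
$$D=\det\big[\,1\quad A_{j_i}\quad A_{k_i}\quad A_{j_i}A_{k_i}\,\big]_{i=1}^4.$$
By \eqref{cov}, the presence of these points in $\UU$ forces independence if and only if $D\neq0.$ We shall let the points move along arithmetic progressions and treat $u^t$ and $v^t$ as independent variables $U$ and $V.$

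A {\it form} is a non-zero function $g(t)=g^0+\mu t$ with non-negative integers $g^0$ and $\mu.$ Two forms are {\it skew} if they are not proportional. Set
$$Q_g=u^{g^0}U^\mu-1,\qquad P_g=v^{g^0}V^\mu-1,\qquad Z_g=P_g/Q_g,\qquad
\Delta_{g,h}=\begin{vmatrix}Q_g&P_g\\Q_h&P_h\end{vmatrix}.$$
At $(U,V)=(u^t,v^t),$ $t\in\R,$ this determinant equals $(u^{g(t)}-1)(u^{h(t)}-1)\big(f(h(t))-f(g(t))\big).$ Hence
\begin{equation}\label{diag}
\Delta_{g,h}(u^t,v^t)=0\quad\Longleftrightarrow\quad g(t)h(t)\big(g(t)-h(t)\big)=0.
\end{equation}
For $g\neq h$ there are at least two such $t$ if the forms are skew, and at most one otherwise.

For proportional non-constant forms, $\Delta_{g,h}$ is a generalized Vandermonde determinant, whose factorization was studied by Dvornicich and Zannier \cite{DZ}. We need the skew case, and use Bernstein's theorem \cite{Be}. It says that if the initial parts of two Laurent polynomials in $U,V$ have no common zero in $(\C^*)^2$ for any non-zero weight, then the number of common zeros of the polynomials in $(\C^*)^2,$ with multiplicity, is the mixed area of their Newton polygons. This number is positive unless one polygon is a point or the two are parallel segments.

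\begin{lemma}\label{irr}
Let $g$ and $h$ be skew. Then $\Delta_{g,h}$ is irreducible in $\C[U^{\pm1},V^{\pm1}].$ It divides $\Delta_{g',h'},$ where $g'\neq h'$ are forms, only if $\{g',h'\}=\{g,h\}.$
\end{lemma}

\begin{proof}
Let $g$ and $h$ have slopes $\mu\leqslant\nu,$ so $\nu>0.$ With $\alpha_1=u^{g^0},$ $\alpha_2=u^{h^0},$ $\beta_1=v^{g^0},$ $\beta_2=v^{h^0},$
$$\Delta:=\Delta_{g,h}=\alpha_1\beta_2U^\mu V^\nu-\alpha_2\beta_1U^\nu V^\mu-\alpha_1U^\mu+\alpha_2U^\nu+\beta_1V^\mu-\beta_2V^\nu.$$
The exponents that occur are exactly the vertices of
\begin{itemize}
\item a hexagon, if $0<\mu<\nu;$
\item the triangle $(0,0),(\nu,0),(0,\nu),$ if $\mu=0;$
\item the triangle $(\nu,\nu),(\nu,0),(0,\nu),$ if $\mu=\nu.$
\end{itemize}

First we show that $\Delta,$ $U\Delta_U$ and $V\Delta_V$ have no common zero in $(\C^*)^2.$ For a triangle, these equations form a non-singular homogeneous linear system for the three terms. For the hexagon write $\Delta=\det[{\bf1},x,y],$ where
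$${\bf1}=(1,1,1),\qquad x=(1,\alpha_1U^\mu,\alpha_2U^\nu),\qquad y=(1,\beta_1V^\mu,\beta_2V^\nu).$$
These vectors are pairwise distinct, since taking moduli in an equality between two of them gives $g^0/\mu=h^0/\nu.$ So at a zero of $\Delta$ any two of them span the same plane, say $\sum\lambda_iz_i=0.$ Let $\Lambda={\rm diag}(0,\mu,\nu).$ If $U\Delta_U=\det[{\bf1},\Lambda x,y]$ and $V\Delta_V=\det[{\bf1},x,\Lambda y]$ vanish too, then $\Lambda x$ and $\Lambda y$ lie in this plane. The non-zero vectors $(\lambda_ix_i)$ and $(\lambda_iy_i)$ then annihilate both $(1,1,1)$ and $(0,\mu,\nu).$ So they are multiples of $(\nu-\mu,-\nu,\mu),$ which has no zero entry. This gives $x=y,$ a contradiction.

Suppose that $\Delta=GH,$ where neither factor is a monomial. Each initial part of $\Delta$ is a monomial or a binomial, so it has no singular zero in $(\C^*)^2.$ Hence the corresponding initial parts of $G$ and $H$ have no common zero there. The Newton polygon of $\Delta$ is two-dimensional, so Bernstein's theorem provides a common zero of $G$ and $H.$ It is a singular zero of $\Delta,$ which has just been excluded. Thus $\Delta$ is irreducible.

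If $\Delta$ divides $\Delta_{g',h'},$ then $g'$ and $h'$ are skew by the count after \eqref{diag}, and the two determinants differ by a monomial factor. It remains to recover $\{g,h\}$ from $\Delta$ given up to such a factor. The Newton polygon determines $\mu$ and $\nu.$ For the hexagon, the top and bottom edges carry $\beta_2V^\nu(\alpha_1U^\mu-1)$ and $\alpha_2U^\nu-\alpha_1U^\mu,$ which determine $\alpha_1$ and $\alpha_2.$ For the triangles, \eqref{diag} has exactly two solutions $t_1<t_2.$ The pair is $\{\nu(t-t_1),\nu(t-t_2)\}$ if $\mu=\nu,$ and $\{\nu(t_2-t_1),\nu(t-t_1)\}$ if $\mu=0.$
\end{proof}

The identity and the three double transpositions of four symbols will be called {\it Klein permutations}. They preserve the cross-ratio. Any other permutation acts on it by a M\"obius transformation different from the identity.

\begin{lemma}\label{rig}
Let $(g_i)$ and $(h_i)$ be two quadruples, each consisting of distinct forms, and let at least one of the eight forms be non-constant. If
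\begin{equation}\label{id}
\chi(Z_{g_1},\dots,Z_{g_4})=\chi(Z_{h_1},\dots,Z_{h_4})\quad\text{in }\C(U,V),
\end{equation}
then $(h_i)$ is obtained from $(g_i)$ by a Klein permutation.
\end{lemma}

\begin{proof}
The hypothesis and the conclusion are unaffected by interchanging the quadruples or by renumbering them simultaneously. Identity \eqref{id} reads
\begin{equation}\label{prod}
\Delta_{g_1,g_2}\Delta_{g_3,g_4}\Delta_{h_1,h_3}\Delta_{h_2,h_4}=\Delta_{g_1,g_3}\Delta_{g_2,g_4}\Delta_{h_1,h_2}\Delta_{h_3,h_4}.
\end{equation}

Suppose first that some pair within a quadruple, say $g_1,g_2,$ is skew. By Lemma \ref{irr} and unique factorization, $\{g_1,g_2\}$ equals $\{h_1,h_2\}$ or $\{h_3,h_4\}.$ Every other $g_i$ is skew to $g_1$ or to $g_2,$ so the same argument shows that it is among the $h$'s. Thus $(h_i)$ is a permutation of $(g_i).$ The cross-ratio is not constant, because $\Delta_{g_1,g_2}$ does not divide $\Delta_{g_1,g_3}\Delta_{g_2,g_4}.$ So the permutation is a Klein permutation.

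Now let each quadruple consist of proportional forms. We may assume that the $g_i$ have slopes $0<\mu_1<\dots<\mu_4.$ Write $z_i=Z_{g_i}$ and $\zeta_i=Z_{h_i},$ fix a real $U>1$ and let $V\to+\infty.$ Then $z_i>0,$ $z_i/z_{i+1}\to0,$ and
\begin{equation}\label{exp}
\chi(z_1,\dots,z_4)=\frac{z_2}{z_3}\Big[1-\Big(\frac{z_1}{z_2}+\frac{z_3}{z_4}\Big)(1+o(1))\Big]
\end{equation}
tends to $0$ through positive values. Hence the $h_i$ are non-constant as well, with distinct slopes $\nu_i.$ After a Klein permutation, $\nu_1$ is the smallest. Then $\chi(\zeta_1,\dots,\zeta_4)\sim(\zeta_3^{-1}-\zeta_4^{-1})/(\zeta_2^{-1}-\zeta_4^{-1}),$ which tends to $0$ through positive values only if $\nu_2<\nu_3<\nu_4.$ So \eqref{exp} holds for the $\zeta_i$ too.

For non-constant forms with $g\neq h$ we have the implication
\begin{equation}\label{QQ}
Q_g/Q_h=Q_{g'}/Q_{h'}\quad\Longrightarrow\quad g=g',\ h=h'.
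\end{equation}
Indeed, the product $Q_gQ_{h'}$ determines its two factors. To see this, take a zero $U_0$ for which the root of unity $U_0/|U_0|$ has the largest order. This order is the slope of one of the forms, and $|U_0|$ then gives its constant term.

The leading terms in \eqref{exp} show that $Q_{g_3}/Q_{g_2}$ is a constant multiple of $Q_{h_3}/Q_{h_2}.$ Both equal $1$ at $U=0,$ so \eqref{QQ} gives $g_2=h_2$ and $g_3=h_3.$ All eight forms are therefore proportional, and after rescaling $U$ and $V$ we may take their constant terms to be zero. The next terms in \eqref{exp} give, for every $U>1,$
$$V^{\mu_1-\mu_2}\frac{Q_{g_2}}{Q_{g_1}}+V^{\mu_3-\mu_4}\frac{Q_{g_4}}{Q_{g_3}}\ \sim\ V^{\nu_1-\mu_2}\frac{Q_{g_2}}{Q_{h_1}}+V^{\mu_3-\nu_4}\frac{Q_{h_4}}{Q_{g_3}}.$$
So the leading exponents agree, and the leading coefficients agree as rational functions of $U.$ The value of such a coefficient at $U=0$ is the number of summands contributing to it. If this number is two, then $\mu_1=\nu_1.$ If it is one, apply \eqref{QQ}. A first summand cannot match a second one, as this would give $g_1=g_3$ or $g_2=g_4.$ Hence $g_1=h_1$ or $g_4=h_4.$ In all cases three of the forms agree, and \eqref{id} and \eqref{diag} force the fourth to agree.
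\end{proof}

A {\it symmetric quadruple} is a set $\{(j,k),(k,j),(m,n),(n,m)\}$ with $j,k,m,n$ distinct. Such configurations were noticed in \cite[Lemma 2.9]{TOO}. Recall that $u$ and $v$ are multiplicatively independent if $u^xv^y\neq1$ for all integers $(x,y)\neq(0,0).$

\begin{theorem}\label{main}
Let $b/a$ and $c/a$ be multiplicatively independent. Then there is a finite family ${\mathcal E}$ of scattered four-point sets, depending on the support, with the following property. For a four-point set ${\mathcal A}\subset\N^2$ not in ${\mathcal E},$ one has $D=0$ if and only if ${\mathcal A}$ lies in a cross, lies on the diagonal, or is a symmetric quadruple. For every other ${\mathcal A}\notin{\mathcal E},$ the inclusion ${\mathcal A}\subseteq\UU$ implies that $X$ and $Y$ are independent.

If $b/a$ and $c/a$ are algebraically independent over ${\mathbb Q},$ one can take ${\mathcal E}=\emptyset.$
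\end{theorem}

\begin{proof}
By Remark \ref{rank}, $D=0$ for the three listed types, and a non-scattered set with $D=0$ lies in a cross. A scattered set $\{(j_i,k_i)\}$ is diagonal or symmetric exactly when $(k_i)$ is a Klein permutation of $(j_i).$ Let ${\mathcal E}$ consist of the remaining scattered sets with $D=0.$

For a scattered set, $D=0$ is equivalent to \eqref{prod} for the constant forms $g_i=j_i,$ $h_i=k_i.$ This is a polynomial equation in $u^{j_i},v^{j_i},u^{k_i},v^{k_i}.$ Laurent's theorem \cite{La} states that the intersection of a subvariety of $(\C^*)^n$ with a finitely generated subgroup is a finite union of cosets of subgroups. So the solutions $(j_1,\dots,j_4,k_1,\dots,k_4)\in{\mathbb Z}^8$ of our equation form a finite union of cosets of subgroups of ${\mathbb Z}^8.$

Suppose that ${\mathcal E}$ is infinite. Then one coset contains infinitely many vectors of $\N^8$ that represent members of ${\mathcal E}.$ By Dickson's lemma, two distinct ones among them satisfy ${\bf n}\leqslant{\bf n}'$ coordinatewise. The coordinates of ${\bf n}+t({\bf n}'-{\bf n})$ are forms $g_1,\dots,g_4,h_1,\dots,h_4,$ not all constant, and this vector is a solution for every integer $t.$ Hence the difference of the two sides of \eqref{prod} is a polynomial in $U,V$ vanishing at all the points $(u^t,v^t),$ $t\in{\mathbb Z}.$ Distinct monomials take distinct values at $(u,v),$ so this polynomial is zero, by the non-vanishing of the Vandermonde determinant. Lemma \ref{rig} shows that $(h_i)$ is a Klein permutation of $(g_i).$ At $t=0$ this contradicts the choice of ${\bf n}.$

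If $u$ and $v$ are algebraically independent and a scattered set has $D=0,$ take $g_i=j_it$ and $h_i=k_it.$ Then \eqref{prod} has integer coefficients and holds at $(U,V)=(u,v).$ So it holds identically, and Lemma \ref{rig} applies again.
\end{proof}

As an application, the admissible sets can be listed.

\begin{corollary}\label{list}
If $b/a$ and $c/a$ are algebraically independent, the admissible sets are exactly the following:
\begin{enumerate}
\item[(i)] the standard sets;
\item[(ii)] the scattered sets with at most two points;
\item[(iii)] the scattered triples lying neither on the diagonal nor in a symmetric quadruple;
\item[(iv)] the symmetric quadruples.
\end{enumerate}
If $b/a$ and $c/a$ are multiplicatively independent, the family of admissible sets differs from this list in finitely many finite sets.
\end{corollary}

\begin{proof}
Call a set \eqref{mob} exceptional if it contains a member of the family ${\mathcal E}$ constructed above. There are finitely many exceptional sets by Remark \ref{rank}, and each is finite by Theorem \ref{bound}. Consider a non-standard, non-exceptional admissible set with at least four points. It contains a point $(j,k)$ with $j\neq k.$ Each four-point subset containing $(j,k)$ is symmetric, so it contains $(k,j).$ Hence the set has exactly four points and is of type (iv).

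Each scattered triple and each symmetric quadruple lies in exactly one set \eqref{mob}, and is admissible if and only if it equals that set. This settles (iii) and (iv), apart from the finitely many subsets of exceptional sets.

The sets (ii) are treated in \cite[Section 2]{TOO}; we recall the reason. For such a set, no further tensor $(1,f(j))\otimes(1,f(k))$ lies in the span of the tensors of its points. So each further point cuts out a proper subspace of the space of solutions $(d_{22},d_{32},d_{23},d_{33}),$ and countably many proper subspaces do not cover it.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:op}

Corollary \ref{list} is a complete description for Lebesgue almost every support. For $\{1,2,3\},$ Theorem \ref{main} answers the question of \cite{TOO} up to finitely many quadruples, and Theorem \ref{four} shows that none of them lies on a line through the origin or on a line with integer slope $|m|\geqslant2.$ Our use of Laurent's theorem gives no bound for the coordinates of the exceptions. Whether ${\mathcal E}$ is empty for $\{1,2,3\}$ remains open.

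If $b/a$ and $c/a$ are multiplicatively dependent, they are distinct positive integer powers of some $\beta>1,$ and Theorem \ref{val} applies unless $\beta$ is an algebraic unit. For units we have only the constant of Theorem \ref{bound}, whose best value is unknown and is at least eight. It would also be of interest to find the exact range of $p/r$ in which four points of a line $k=mj,$ $m\neq1,$ always suffice. By Theorems \ref{four} and \ref{sharp}, this range contains $(0,3]$ but is not all of $(0,\infty).$

\end{document}
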